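# How Many Pilots Can the Array Gain Replace? A Sharp Threshold for On-Grid Hierarchically Sparse Channels with a Prime Number of Subcarriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wunder, Stefanatos, Flinth, Roth and Caire showed that $O(K\log^4N)$ out of $N$ subcarriers suffice as pilots for on-grid massive MIMO channels with at most $K$ paths per angle. We study how far this number can be lowered when all $M$ antennas are observed, the noise is white Gaussian, the sparsity parameters and the SNR are fixed, and the worst-case mean squared error is required to vanish. For $M=\lceil N^\beta\rceil$, a bounded number of pilots suffices, and for $K=1$ the minimum is exactly $\lfloor2/\beta\rfloor+2$. Our main result concerns prime $N$ and $\log\log N\ll\log M\ll\log N$. In this regime their random phase-shift design has a sharp threshold at $(4K-2)\log N/\log M$ pilots. If users do not share angles, no design has a smaller leading constant. If many users may share an angle, independent signatures need only about half as many pilots.

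**Index Terms.** Massive MIMO, OFDM, training overhead, hierarchical sparsity, partial Fourier matrices, super-resolution.

## I. Introduction

A large antenna array helps uplink training in two ways. It separates the paths by angle, so the pilots only have to resolve the few delays that share an angle. It also reduces the noise at each angle by a factor $M$ in power. The overhead analysis of [1] uses the first effect. Because of the second, the pilot matrix may be badly conditioned, by a factor of almost $\sqrt M$, while the estimation error still tends to zero. This paper quantifies how many pilots that saves.

### A. Related Work

Corollary 10 of [1] gives the sufficient condition $N_p\ge CK\log^4N$ on the number of pilots. It rests on the hierarchical restricted isometry property of Kronecker products [2], which was later extended in [3]. Better restricted isometry bounds for partial Fourier matrices [4], [5] reduce this count. The most recent one [5] gives $O(K\log(2K)\log(eN/K))$. These results keep the noise amplification bounded, which is impossible with $o(\log N)$ pilots.

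At the other extreme, $2K$ pilots identify $K$ delays in the absence of noise. For prime $N$, any $2K$ pilots do so, by Chebotarëv's theorem [6], [7], but this algebraic fact gives no useful stability. For contiguous samples, super-resolution theory shows that the noise amplification is the $(2K-1)$-th power of the super-resolution factor [8]–[10]. Sample counts of order $K\log N/\log\mathsf{SNR}$ are known for support recovery with Gaussian matrices [11]. We know of no earlier determination of the worst-case trade-off, with its leading constant, for freely placed Fourier samples and $K\ge2$.

Our proofs borrow several ideas. Removing terms from an exponential sum by differentiation, at the cost of a logarithmic derivative, comes from Nazarov's proof of Turán's lemma [12]. Sorting a union bound by arithmetic structure is familiar from random matrix theory [13]. We also use lattice transference [14], the dilation argument of Alon and Peres [15], and the Korobov–Hlawka averaging argument for good lattice points [16].

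### B. Contributions

Let at most $K_V$ users share an angle, each with at most $K_L$ paths there, and put $K=K_VK_L$. These parameters are fixed, and all paths lie on the grid. Let $T\to\infty$ be the tolerated noise amplification and $\nu=\log N/\log T$.

- For every $N$, every choice of pilot subcarriers and signatures needs at least $(1-o(1))\max\{2K_L-1,K/2\}\nu$ pilots (Theorem 4).
- For prime $N$, the random design of [1] succeeds with $(1+\epsilon)(2K-1)\nu+32K^3$ pilots and fails with $(1-\epsilon)(2K-1)\nu$ pilots, both with probability tending to one (Theorem 7). This is the main result. For $K_V=1$ and $\nu\to\infty$, it matches the lower bound for all designs.
- For prime $N$, independent signatures succeed with $(K+46K_L)\nu+O(KK_L^2)$ pilots (Theorem 8). For large $K_V$ and $\nu$, the design of [1], whose optimality was left open there, thus loses a factor of about two.
- For arbitrary $N$ and $M=\lceil N^\beta\rceil$, a bounded number of pilots gives vanishing error in Gaussian noise. For $K=1$ we find the exact minimum (Theorem 9 and Corollary 10). This part uses only classical tools.

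### C. Notation

We write $e(t)=\exp(2\pi jt)$ and identify $[N]=\{0,\dots,N-1\}$ with $\mathbb Z_N$. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to the nearest integer. Logarithms are natural, and $\log_+=\max\{\log,0\}$. The constants $c,C>0$ are universal unless they carry a subscript. For $\mathbf x\in\mathbb C^N$ and $z\in\mathbb C$, let
$$f_{\mathbf x}(\omega)=\sum_dx_d\,e(-\omega d/N),\qquad |z|_\eta=\max\{|z|,\eta\}.$$
Shorter vectors are padded with zeros.

## II. Channel Model and Problem Statement

We use the on-grid model of [1] under its frequency-space option, with all antennas observed. A group has $U$ users, of which at most $V$ are active, each with at most $L$ paths. The delay spread is $D=\lfloor\alpha N\rfloor$ samples, where $0<\alpha\le1/U$. We assume $K_V\le V\le U$, $K_L\le L$ and $D\ge2K_L$.

A *design* consists of a set $\mathcal N_p\subseteq[N]$ of $N_p$ subcarriers and unit-modulus signatures $c_u(\omega)$, for $u\in[U]$ and $\omega\in\mathcal N_p$. Its pilot matrix $\mathbf B\in\mathbb C^{N_p\times UD}$ has unit-norm columns and entries
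$$[\mathbf B]_{\omega,\,uD+d}=N_p^{-1/2}c_u(\omega)\,e(-\omega d/N).$$
After a unitary DFT across the array, the normalized observation of [1] becomes
$$\mathbf Y=\mathbf B\mathbf X+\mathbf Z,\qquad \mathbf X\in\mathbb C^{UD\times M}.$$
The entries of $\mathbf Z$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2=1/(N_pM\,\mathsf{SNR})$. The per-element squared error of the channel transfer matrices, summed over the users, equals $\|\hat{\mathbf X}-\mathbf X\|^2$.

Let $\Sigma\subset\mathbb C^{UD}$ consist of the vectors with at most $K_V$ nonzero user blocks, each with at most $K_L$ nonzero entries. A channel $\mathbf X$ is *hierarchically sparse* if it has at most $VL$ nonzero columns, all in $\Sigma$. For a given design, put
$$\mathsf{MSE}=\inf_{\hat{\mathbf X}}\ \sup_{\mathbf X}\ \mathbb E\|\hat{\mathbf X}-\mathbf X\|^2,$$
where $\mathbf X$ ranges over the hierarchically sparse channels with $\|\mathbf X\|\le1$.

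In asymptotic statements, $U,V,L,K_V,K_L,\alpha$ and $\mathsf{SNR}$ are fixed, $N\to\infty$, and $N_p=o(\sqrt N)$.

**Problem 1.** Find the smallest $N_p$ for which $\mathsf{MSE}\to0$ is possible.

**Definition 2 (Noise amplification).** The noise amplification of a design is
$$\tau=\sup\{\|\mathbf h\|/\|\mathbf B\mathbf h\|:\ \mathbf 0\ne\mathbf h\in\Sigma-\Sigma\}\in[1,\infty].$$

**Lemma 3.** Every design satisfies
$$c\min\Big\{1,\frac{\tau^2}{N_pM\,\mathsf{SNR}}\Big\}\le\mathsf{MSE}\le\frac{16VL\,\tau^2(1+\log M)}{M\,\mathsf{SNR}}.$$

*Proof.* Let $\hat{\mathbf X}$ minimize $\|\mathbf Y-\mathbf B\hat{\mathbf X}\|$ over the hierarchically sparse matrices, and let $\mathbf E=\hat{\mathbf X}-\mathbf X$. Then $\|\mathbf{BE}\|^2\le2|\langle\mathbf Z,\mathbf{BE}\rangle|$. Since $\mathbf E$ has at most $2VL$ nonzero columns, all in $\Sigma-\Sigma$,
$$\|\mathbf E\|^2\le\tau^2\|\mathbf{BE}\|^2\le8VL\,\tau^2\max_l\|\mathbf z_l\|^2,$$
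where $\mathbf z_l$ are the columns of $\mathbf Z$. We have $\mathbb E\exp(\|\mathbf z_l\|^2/(2\sigma^2))=2^{N_p}$, so Jensen's inequality gives $\mathbb E\max_l\|\mathbf z_l\|^2\le2\sigma^2(\log M+N_p)$. The upper bound follows.

For the lower bound, take $\mathbf h$ attaining $\tau$, scaled so that $\|\mathbf h\|=\min\{1,\tau\sigma\}$. Write $\mathbf h=\mathbf x-\mathbf x'$ with $\mathbf x,\mathbf x'\in\Sigma$ of disjoint supports. Place either vector in the first column of an otherwise zero channel. The two observations have Kullback–Leibler divergence $\|\mathbf{Bh}\|^2/\sigma^2\le1$. By Pinsker's inequality, every test between them errs with probability bounded away from zero. Hence $\mathsf{MSE}\ge c\|\mathbf h\|^2$. ∎

The estimator in this proof tries at most $(UD)^K$ supports at each angle and keeps the $VL$ angles with the largest decrease in residual. It runs in polynomial time for fixed $K$. For $K=1$ it is the first iterate of the HiIHT algorithm of [1].

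## III. Pilot Overhead for a Prescribed Noise Amplification

Throughout this section, $T=T(N)\to\infty$ and $\nu=\log N/\log T$.

### A. A Lower Bound for All Designs

**Theorem 4.** Let $N$ be arbitrary, $N_p\ge2$, and $J=\lfloor(D-1)/(2K_L-1)\rfloor$. Every design satisfies
$$\tau\ge\left(\frac{\lfloor J^{1/(N_p-1)}\rfloor}{2\pi}\right)^{2K_L-1}\qquad\text{and}\qquad(1+2K\tau)^{2N_p}\ge\binom D{K_L}^{K_V}.\tag{1}$$
For $N_p=1$ we have $\tau=\infty$. Consequently, $\tau\le T$ requires
$$N_p\ge(1-o(1))\max\{2K_L-1,\,K/2\}\,\nu .$$

*Proof.* If $N_p=1$, any two columns of $\mathbf B$ are parallel. Otherwise, fix $\omega_1\in\mathcal N_p$ and put $P=\lfloor J^{1/(N_p-1)}\rfloor$. Dirichlet's box principle gives an integer $1\le d\le J$ such that $\|(\omega-\omega_1)d/N\|_{\mathbb T}\le1/P$ for all $\omega\in\mathcal N_p$. Define $\mathbf h$, supported on the block of user $0$, by
$$f_{\mathbf h}(\omega)=\big(1-e((\omega_1-\omega)d/N)\big)^{2K_L-1}.$$
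It has $2K_L$ nonzero entries, so $\mathbf h\in\Sigma-\Sigma$. Moreover, $\|\mathbf h\|\ge1$ and $\|\mathbf{Bh}\|\le(2\pi/P)^{2K_L-1}$. This proves the first bound.

The second is the usual packing bound. The set $\Sigma$ contains at least $\binom D{K_L}^{K_V}$ zero-one vectors. Their images under $\mathbf B$ are $1/\tau$-separated and lie in the ball of radius $K$ in $\mathbb R^{2N_p}$. Comparing volumes gives the bound. The last claim follows by taking logarithms in (1). ∎

### B. The Threshold of the Phase-Shift Design

**Definition 5 (Random designs).** In both designs below, $\mathcal N_p$ is a uniformly random subset of $[N]$ of size $N_p$.

- The *phase-shift design* of [1] uses $c_u(\omega)=c(\omega)e(-uD\omega/N)$ for a unit-modulus sequence $c$.
- The *independent design* uses signature entries that are i.i.d. uniform on the unit circle.

With phase-shift signatures,
$$\|\mathbf{Bh}\|^2=\frac1{N_p}\sum_{\omega\in\mathcal N_p}|f_{\mathbf h}(\omega)|^2.$$
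The key step is a lower bound on the product of these samples that holds for all sparse vectors at once.

**Lemma 6.** For each $s\ge2$ there are $\eta_s>0$ and $C_s\ge1$ with the following property. Let $0<\eta\le\eta_s$, let $N>(s/\eta)^s$ be prime, and put $\Lambda=C_s\log(1/\eta)$. Draw $\omega_1,\dots,\omega_m$ independently and uniformly from $\mathbb Z_N$. With probability at least $1-\eta$, every $\mathbf x\in\mathbb C^N$ with at most $s$ nonzero entries and $\|\mathbf x\|_\infty\ge1$ satisfies
$$\prod_{t=1}^m|f_{\mathbf x}(\omega_t)|_\eta\ \ge\ N^{-(s-1)}\,\eta^{3s^3}\Lambda^{-sm}.\tag{2}$$

*Proof.* The proof is in Appendix A. ∎

A direct union bound combines about $N^{s-1}$ supports, up to translation, with a worst-case small-ball probability of about $\eta^{1/(s-1)}$. It leads to the exponent $(s-1)^2$ in place of $s-1$. To avoid this loss, we assign to each support a dimension $r$. There are only about $N^r$ supports of dimension $r$, and on each of them one differentiation removes $r$ terms. Each term therefore costs a single factor $N$.

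**Theorem 7 (Sharp threshold).** Let $N$ be prime and fix $\epsilon\in(0,1)$. For the phase-shift design:

(a) if $N_p\ge(1+\epsilon)(2K-1)\nu+32K^3$, then $\mathbb P(\tau\le T)\to1$;

(b) if $N_p\le(1-\epsilon)(2K-1)\nu$, then $\mathbb P(\tau\le T)\to0$.

*Proof.* Part (b) is proved in Appendix B. For (a), let $s=2K$ and $m=N_p$. Replace $T$ by $\min\{T,N^{1/(s+1)}\}$, which increases $(s-1)\nu$ by less than $s^2$. For large $N$, Lemma 6 then applies with $\eta=\sqrt s/T$.

The $m$ independent draws are distinct with probability $1-o(1)$, and conditionally on this they form a uniform subset. Let $\mathbf h\in\Sigma-\Sigma$ with $\|\mathbf h\|_\infty=1$. The inequality between the arithmetic and geometric means gives
$$\|\mathbf{Bh}\|^2+\eta^2\ge\Big(\prod_t|f_{\mathbf h}(\omega_t)|_\eta\Big)^{2/m}.$$
By (2), the right side is at least $4\eta^2$ provided that
$$m\Big(\log\frac1\eta-s\log\Lambda-\log2\Big)\ge(s-1)\log N+3s^3\log\frac1\eta.\tag{3}$$
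In that case $\|\mathbf{Bh}\|\ge\eta\ge\|\mathbf h\|/T$. After division by $\log(1/\eta)$, condition (3) becomes $m\ge(1+o(1))((s-1)\nu+3s^3)$. This holds for large $N$, since $s^2+3s^3<4s^3=32K^3$. ∎

We add two comments.

- Take $U=1$, $D=N$ prime, and fixed $s=2K$ and $m\ge4s^3$. By (1) and (3), the best choice of $m$ rows of the DFT matrix has smallest $s$-sparse singular value between
$$N^{-\frac{s-1}{m-3s^3}-o(1)}\qquad\text{and}\qquad C_{s,m}\,N^{-\frac{s-1}{m-1}}.$$
In the language of [8]–[10], optimal placement of $m$ samples reduces the super-resolution factor from about $N$ to about $N^{1/m}$. It does not change the power $2K-1$.
- Up to lower-order terms, the worst channel differences are finite differences along an arithmetic progression of delays.

### C. Independent Signatures

The phase-shift design places all users on one delay axis, so a progression can run through several users. Independent signatures remove this obstruction.

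**Theorem 8.** Let $N$ be prime. If $N_p\ge(K+46K_L)\nu+CKK_L^2$, the independent design satisfies $\mathbb P(\tau\le T)\to1$.

*Proof.* The proof is in Appendix C. ∎

The constant $46$ is not optimized. The coefficient $K+46K_L$ is smaller than $2K-1$ once $K_V\ge48$, and their ratio tends to $1/2$ as $K_V\to\infty$.

## IV. Extension to an Arbitrary Number of Subcarriers

Lemma 6 fails for even $N$, since $1+e(\omega/2)$ vanishes on half of the subcarriers. For general $N$ we use a union of decimated Prony grids; decimation is also the main tool in [10]. The resulting pilot count is quadratic in $K$. For $K=1$ and fixed $N_p$, it attains the exponent in (1).

**Theorem 9.** Let $N\ge3$, $R\ge1$ and $N_p=1+(2K-1)R\le N$. There is a pilot set for which phase-shift signatures give
$$\tau\le\sqrt{2KN_p}\,\big(CN^{1/R}\log^2N\big)^{2K-1}.$$

*Proof.* Let $\lambda$ be a uniformly random unit of $\mathbb Z_N$, and let $\delta\ne0$ have additive order $q$. Then $\lambda\delta/N$ is uniform, modulo one, on the $\varphi(q)$ reduced fractions with denominator $q$. Since $q/\varphi(q)\le1+\log_2q$,
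$$\mathbb E\|\lambda\delta/N\|_{\mathbb T}^{-1}\le\frac{2q(1+\log q)}{\varphi(q)}\le C\log^2N.$$
Taking $R$ independent units and summing over $\delta$, we find $\lambda_1,\dots,\lambda_R$ such that
$$\prod_{i=1}^R\|\lambda_i\delta/N\|_{\mathbb T}\ge N^{-1}(C\log^2N)^{-R}\qquad\text{for all }\delta\neq0.\tag{4}$$
Let $\mathcal N_p$ contain all residues $l\lambda_i$ with $0\le l<2K$ and $1\le i\le R$.

Let $\mathbf h$ have support $\{d_1,\dots,d_n\}$, where $n\le2K$ and $|h_{d_1}|=\|\mathbf h\|_\infty=1$. Fix $i$, and put $z_k=e(-\lambda_id_k/N)$ and $p(z)=\prod_{k\ge2}(z-z_k)=\sum_lp_lz^l$. Then
$$\sum_lp_lf_{\mathbf h}(l\lambda_i)=h_{d_1}p(z_1),\qquad\sum_l|p_l|\le2^{n-1}.$$
Since $|1-e(t)|\ge4\|t\|_{\mathbb T}$, it follows that
$$\max_{\omega\in\mathcal N_p}|f_{\mathbf h}(\omega)|\ge\prod_{k\ge2}\|\lambda_i(d_k-d_1)/N\|_{\mathbb T}.$$
Take the geometric mean over $i$ and apply (4). The left side is at most $\sqrt{N_p}\|\mathbf{Bh}\|$, and $\|\mathbf h\|\le\sqrt{2K}$. ∎

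## V. Overhead Required for Vanishing Error

**Corollary 10 (Polynomially large arrays).** Fix $\beta>0$ and let $M=\lceil N^\beta\rceil$. Let $N_p^*$ be the smallest fixed number of pilots for which some sequence of designs has $\mathsf{MSE}\to0$. Then
$$\Big\lfloor\frac{4K_L-2}\beta\Big\rfloor+2\ \le\ N_p^*\ \le\ (2K-1)\Big\lfloor\frac{4K-2}\beta\Big\rfloor+2K.$$
In particular, $N_p^*=\lfloor2/\beta\rfloor+2$ for $K=1$. If $N$ is restricted to primes, then also
$$N_p^*\le\Big\lfloor\frac{4K-2}\beta\Big\rfloor+32K^3+1.$$

*Proof.* If $N_p-1\le(4K_L-2)/\beta$, Theorem 4 shows that $\tau^2/M$ is bounded away from zero. By Lemma 3, so is $\mathsf{MSE}$.

For the first upper bound, use Theorem 9 with $R=\lfloor(4K-2)/\beta\rfloor+1$. For the second, use Theorem 7(a) with small $\epsilon$ and $T=\sqrt M/\log M$, so that $\nu\to2/\beta$. In both cases $\tau^2\log M/M\to0$, and Lemma 3 applies. ∎

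For example, if $M=N$ and each angle carries at most one path, then asymptotically four pilots suffice and three do not.

**Corollary 11 (Wideband regime).** Let $N$ be prime, and suppose that $\mu=\log N/\log M\to\infty$ and $\log M/\log\log N\to\infty$. Fix $\epsilon\in(0,1)$.

(a) For the phase-shift design, $\mathsf{MSE}\to0$ in probability if $N_p\ge(1+\epsilon)(4K-2)\mu$. If $N_p\le(1-\epsilon)(4K-2)\mu$, then $\mathsf{MSE}$ exceeds a positive constant with probability tending to one.

(b) No sequence of designs with $N_p\le(1-\epsilon)\max\{4K_L-2,K\}\mu$ has $\mathsf{MSE}\to0$. For $K_V=1$, the threshold in (a) is therefore optimal among all designs.

(c) For the independent design, $\mathsf{MSE}\to0$ in probability if $N_p\ge(2K+93K_L)\mu$.

*Proof.* For the positive statements, apply Theorems 7(a) and 8 with $T=\sqrt M/\log M$. For the negative ones, apply Theorems 7(b) and 4 with $T=\sqrt{M\log N}$, and note that $N_p\le\log N$ for large $N$ in these cases. Both choices of $T$ give $\nu=(2+o(1))\mu$. Lemma 3 converts the bounds on $\tau$ into bounds on $\mathsf{MSE}$. ∎

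## VI. Conclusion

For on-grid channels of fixed sparsity in Gaussian noise, and in the regimes of Section V, the array gain reduces the polylogarithmic pilot count of [1] to order $1+\log N/\log M$. For prime $N$ in the wideband regime, the design of [1] has leading constant exactly $4K-2$. This constant is optimal when users do not share angles, and it can be nearly halved when many do.

Three questions remain open: the sharp constant for composite $N$ and $K\ge2$, the true size of the additive $O(K^3)$ term, and the best constant over all signatures when $K_V>1$.

## Appendix A: Proof of Lemma 6

A *pattern* is a tuple $\mathbf d=(d_1,\dots,d_n)$ of distinct residues modulo $N$ with $d_1=0$ and $2\le n\le s$. In the space $E=\{\mathbf w\in\mathbb R^n:w_1=0\}$, consider the lattice
$$\Gamma_{\mathbf d}=(\mathbb Z^n\cap E)+\mathbb Z\,\mathbf d/N.$$
For uniform $\omega$, the phase vector $\boldsymbol\theta(\omega)=-\omega\mathbf d/N$ is uniform on $\Gamma_{\mathbf d}$ modulo $\mathbb Z^n\cap E$. Let $W_{\mathbf d}$ be the real span of the vectors of $\Gamma_{\mathbf d}$ of norm at most $\eta$, and let $r(\mathbf d)=\dim W_{\mathbf d}$.

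**Step 1: Counting patterns.** We show that $r(\mathbf d)\ge1$, and that at most $(3s/\eta)^{s^2}N^r$ patterns of length $n$ have $r(\mathbf d)=r$.

Both claims are clear if $r=n-1$, so suppose $r<n-1$. The transference theorem [14] states that the Euclidean successive minima of a rank-$k$ lattice $\Gamma$ and of its dual satisfy
$$\lambda_i(\Gamma)\,\lambda_{k+1-i}(\Gamma^*)\le k,\qquad1\le i\le k.$$
Here $k=n-1$, $\lambda_{r+1}(\Gamma_{\mathbf d})>\eta$, and
$$\Gamma_{\mathbf d}^*=\{\mathbf q\in\mathbb Z^n\cap E:\ \mathbf q^T\mathbf d\equiv0\bmod N\}.$$
So $\mathbf d$ satisfies $n-1-r$ linearly independent integer relations, each of norm less than $s/\eta$.

Some maximal minor of the matrix of these relations is a nonzero integer. By Hadamard's inequality, its modulus is less than $(s/\eta)^s<N$. Since $N$ is prime, the relations remain independent modulo $N$. They therefore have exactly $N^r$ solutions with $d_1=0$. As $\mathbf d\ne\mathbf 0$, we get $r\ge1$. There are at most $(3s/\eta)^{s^2}$ possible systems of relations, which proves the count.

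**Step 2: A direction that removes $r$ terms.** Put $r=r(\mathbf d)$. We claim that there is $\mathbf v\in\mathbf 1+W_{\mathbf d}$ such that
$$v_1=1,\qquad\|\mathbf v\|_1\le s,\qquad\mathbf v\text{ has at least }r\text{ zero entries}.\tag{5}$$
Among the minimizers of $\|\cdot\|_1$ on $\mathbf 1+W_{\mathbf d}$, choose one with the most zeros. The first two properties are immediate.

If $\mathbf v$ had fewer than $r$ zeros, some nonzero $\mathbf w\in W_{\mathbf d}$ would vanish on all of them. The function $t\mapsto\|\mathbf v+t\mathbf w\|_1$ is affine around $0$, up to the first point in each direction at which a new entry vanishes. By minimality it is constant there. Such a point exists in at least one direction, and it gives a minimizer with more zeros. This contradiction proves (5). Fix one such $\mathbf v$ for each pattern.

**Step 3: The logarithmic derivative.** For $\mathbf a\in\mathbb C^n$ with $\|\mathbf a\|_\infty\le1$, define
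$$F(\boldsymbol\theta)=\sum_ka_ke(\theta_k),\qquad G(\boldsymbol\theta)=\sum_kv_ka_ke(\theta_k),\qquad Q=\frac{|G|_\eta}{|F|_\eta}.$$
We show that, for a suitable constant $C'_s\ge1$,
$$\mathbb E\,Q(\boldsymbol\theta(\omega))\le\Lambda_0:=C'_s\log(1/\eta).\tag{6}$$

We will use the elementary fact that
$$|z-z'|\le b\eta\quad\Longrightarrow\quad|z|_\eta\le(1+b)|z'|_\eta.\tag{7}$$
Let $\mathbf w=\mathbf v-\mathbf 1$. The space $W_{\mathbf d}$ has a basis of lattice vectors of norm at most $\eta$. Rounding coordinates in this basis shows that each $t\mathbf w$ is within distance $s\eta$ of some $\mathbf p_t\in\Gamma_{\mathbf d}$.

The functions $F$ and $G$ are periodic and $2\pi s$-Lipschitz. Translation by $\mathbf p_t$ preserves the distribution of $\boldsymbol\theta=\boldsymbol\theta(\omega)$ modulo one. Hence, by (7),
$$\mathbb E\,Q(\boldsymbol\theta)=\mathbb E\,Q(\boldsymbol\theta+\mathbf p_t)\le(1+2\pi s^2)^2\,\mathbb E\,Q(\boldsymbol\theta+t\mathbf w).$$
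It therefore suffices to bound $\int_0^1Q(\boldsymbol\theta+t\mathbf w)\,dt$ for every fixed $\boldsymbol\theta$.

Put $\phi(t)=\sum_ka_ke(\theta_k+tv_k)$. Then $|F(\boldsymbol\theta+t\mathbf w)|=|\phi(t)|$ and $2\pi|G(\boldsymbol\theta+t\mathbf w)|=|\phi'(t)|$. Thus
$$\int_0^1Q(\boldsymbol\theta+t\mathbf w)\,dt\le1+\sum_{\psi\in\{\operatorname{Re}\phi,\ \operatorname{Im}\phi\}}\int_0^1\frac{|\psi'(t)|}{|\psi(t)|_\eta}\,dt.$$
Since $|\psi|\le s$, each interval on which $\psi$ is monotone contributes at most
$$\int_{-s}^s\frac{dy}{|y|_\eta}=2+2\log(s/\eta).$$

It remains to bound the number of these intervals in terms of $s$. The real function $\chi=\psi'$ solves $\prod_k(\partial_t^2+4\pi^2v_k^2)\chi=0$. This is a monic equation of order $2n$ whose coefficients are bounded in terms of $s$.

Suppose $\chi$ has $2n$ distinct zeros in an interval of length $\rho\le1$, and let $A$ be the maximum of $|\chi^{(2n)}|$ there. By Rolle's theorem, each derivative of order less than $2n$ vanishes somewhere in the interval. Integrating successively, each of them is bounded there by $\rho A$. The differential equation then gives $A\le C''_s\rho A$. If $\rho<1/C''_s$, this forces $A=0$, and hence $\chi\equiv0$ by analyticity.

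So $\psi$ is either constant or has $O_s(1)$ intervals of monotonicity in $[0,1]$. This proves (6).

**Step 4: The union bound.** For each $n$, fix an $\eta$-net of $\{\|\mathbf a\|_\infty\le1\}$ in the sup norm with at most $(3/\eta)^{2s}$ points. For a fixed pattern and a fixed net point, independence, (6) and Markov's inequality give
$$\mathbb P\Big(\prod_tQ(\boldsymbol\theta(\omega_t))>N^{r(\mathbf d)}\eta^{-3s^2}\Lambda_0^m\Big)\le N^{-r(\mathbf d)}\eta^{3s^2}.$$
Sum over $n$, $r$, the patterns and the net points. By Step 1, the total is at most
$$s^2(3s/\eta)^{s^2}(3/\eta)^{2s}\eta^{3s^2}.$$
This is at most $\eta$ when $\eta_s$ is small, because $2s^2-2s\ge4$.

Moving $\mathbf a$ to a nearest net point changes $F$ and $G$ by at most $s\eta$. By (7), it changes $Q$ by a factor of at most $(1+s)^2$. Set $\Lambda=(1+s)^2\Lambda_0$. With probability at least $1-\eta$, all patterns and all $\mathbf a$ with $\|\mathbf a\|_\infty\le1$ then satisfy
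$$\prod_t|F(\boldsymbol\theta(\omega_t))|_\eta\ \ge\ N^{-r(\mathbf d)}\eta^{3s^2}\Lambda^{-m}\prod_t|G(\boldsymbol\theta(\omega_t))|_\eta.\tag{8}$$

**Step 5: Induction.** Assume (8). We show that every $\mathbf x$ with $n\le s$ nonzero entries and $\|\mathbf x\|_\infty\ge1$ satisfies
$$\prod_t|f_{\mathbf x}(\omega_t)|_\eta\ge\big(N^{-1}\eta^{3s^2}\Lambda^{-m}\big)^{n-1},$$
which implies (2). The case $n=1$ is clear.

For $n\ge2$, scale $\mathbf x$ down so that $\|\mathbf x\|_\infty=1$, which does not increase the product. Shift it cyclically so that a largest entry is at position $0$, which does not change $|f_{\mathbf x}|$. Now $f_{\mathbf x}(\omega)=F(\boldsymbol\theta(\omega))$ for a pattern $\mathbf d$ and coefficients with $|a_1|=1$.

By (5), $G(\boldsymbol\theta(\omega))=f_{\mathbf x'}(\omega)$ for a vector $\mathbf x'$ with at most $n-r(\mathbf d)$ nonzero entries and $\|\mathbf x'\|_\infty\ge1$. Since $r(\mathbf d)\ge1$, the induction hypothesis applies to $\mathbf x'$, and (8) completes the step. ∎

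## Appendix B: Proof of Theorem 7(b)

Let $P=\lceil2\pi T^{1/(2K-1)}\rceil$ and
$$\mathcal D=\{d\in\mathbb Z_N:\ \|\omega d/N\|_{\mathbb T}\le1/P\ \text{ for all }\omega\in\mathcal N_p\}.$$
By the box principle and the assumption on $N_p$, every pilot set has $|\mathcal D|\ge NP^{-N_p}\ge N^{\epsilon/2}$ for large $N$.

Let $I$ be the interval of integers of the form $d=(1+\gamma)D/(2K_L)$ with $0\le\gamma<1/(2K)$. For $d\in I$ and $0\le k<2K$ we have $k\gamma<1$, and so
$$\lfloor kd/D\rfloor=\lfloor k/(2K_L)\rfloor.$$
The vector $\mathbf h$ defined by $f_{\mathbf h}(\omega)=(1-e(-\omega d/N))^{2K-1}$ thus has exactly $2K_L$ nonzero entries in each of the first $K_V$ user blocks, and none elsewhere. Hence $\mathbf h\in\Sigma-\Sigma$. If also $d\in\mathcal D$, then $\|\mathbf{Bh}\|\le1/T$ and $\|\mathbf h\|>1$, so $\tau>T$. It remains to show that $\mathcal D$ meets $I$ with probability tending to one.

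Multiplying $\mathcal N_p$ by $\lambda^{-1}$, for $\lambda\neq0$, preserves its distribution and replaces $\mathcal D$ by $\lambda\mathcal D$. We may therefore fix $\mathcal D$ and bound the fraction $p$ of those $\lambda\in\mathbb Z_N$ for which $\lambda\mathcal D\cap I=\emptyset$. We follow [15].

Let $I'$ consist of the first $\lfloor|I|/2\rfloor$ elements of $I$. Its density $\rho=|I'|/N$ is bounded away from zero, since $D=\lfloor\alpha N\rfloor$. For uniform $(\lambda,b)\in\mathbb Z_N^2$, the points $\lambda d-b$, $d\in\mathcal D$, are uniform and pairwise independent. By Chebyshev's inequality, they all miss $I'$ with probability at most $1/(\rho|\mathcal D|)$.

On the other hand, they all miss $I'$ whenever $\lambda\mathcal D\cap I=\emptyset$ and $0\le b<|I'|$. Hence $p\le1/(\rho^2|\mathcal D|)\to0$. Conditioning on $\lambda\ne0$ costs a factor of at most $N/(N-1)$. ∎

## Appendix C: Proof of Theorem 8

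Put $s=2K$, $\ell=2K_L$, $m=N_p$ and $\kappa=K/(2K+2)\in[1/4,1/2)$. Replace $T$ by $\min\{T,N^{1/(\ell+1)}\}$. This increases $\nu$ by at most $\ell+1$, which the term $CKK_L^2$ absorbs. Let $\eta=\sqrt s/T$ and $\zeta=\log(1/\eta)$.

Apply Lemma 6 with sparsity $\ell$. With probability $1-o(1)$, the pilots $\omega_1,\dots,\omega_m$ are distinct and
$$\prod_t|f_{\mathbf g}(\omega_t)|_\eta\ge e^{-\Delta},\qquad\Delta=\ell\log N+3\ell^3\zeta+o(m\zeta),\tag{9}$$
for all $\mathbf g$ with at most $\ell$ nonzero entries and $\|\mathbf g\|_\infty=1$. Fix such pilots.

Call $\mathbf h\in\mathbb C^{UD}$ *admissible* if $\|\mathbf h\|_\infty\le1$ and it has $n(\mathbf h)\le s$ nonzero entries, at most $\ell$ per user. Number its user blocks $\mathbf h_1,\mathbf h_2,\dots$ so that $a_u=\|\mathbf h_u\|_\infty$ is nonincreasing. Add zero blocks if $U<4$.

**Step 1: A uniform small-ball estimate.** We claim that, with probability $1-o(1)$ over the signatures, the following holds for all admissible $\mathbf h$ and all $b\in[\eta,1]$. If $\|\mathbf{Bh}\|\le2sb$, then
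$$\kappa m\sum_{u=1}^4\log_+\frac{a_u}b\ \le\ n(\mathbf h)(\log N+2\zeta)+2\Delta+o(m\zeta).\tag{10}$$

Fix $\mathbf h$ and $b\ge\eta$, and let $S_t=\sum_uc_u(\omega_t)f_{\mathbf h_u}(\omega_t)$. Let $\xi$ be a centered complex Gaussian whose real and imaginary parts are independent with variance $2$. Writing $\exp(-|z|^2)$ as its characteristic function gives
$$\mathbb E\exp(-|S_t|^2/b^2)=\mathbb E_\xi\prod_uJ_0\big(|\xi|\,|f_{\mathbf h_u}(\omega_t)|/b\big).$$
The Bessel function satisfies $|J_0(y)|\le\min\{1,y^{-1/2}\}\le\min\{1,y^{-\kappa}\}$. Also $\mathbb E\max\{1,|\xi|^{-4\kappa}\}<\infty$, since $4\kappa<2$. With $\mathbf g_u=\mathbf h_u/a_u$, we obtain
$$\mathbb E\exp(-|S_t|^2/b^2)\le C_K\prod_{u\le4:\ a_u>b}\left(\frac b{a_u|f_{\mathbf g_u}(\omega_t)|_\eta}\right)^{\kappa}.$$
The truncation at $\eta$ is allowed because $b/(a_u\eta)\ge1$.

The $S_t$ are independent, and $\sum_t|S_t|^2=m\|\mathbf{Bh}\|^2$. By (9) and Markov's inequality,
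$$\mathbb P(\|\mathbf{Bh}\|\le3sb)\le(C'_K)^m\exp\Big(2\Delta-\kappa m\sum_{u\le4}\log_+\frac{a_u}b\Big).$$

Let $b$ range over the $O(\zeta)$ values $2^i\eta\le2$ with $i\ge0$. Let the nonzero entries of $\mathbf h$ range over an $\eta$-net of the unit disc. This leaves at most $N^n(3/\eta)^{2n}$ vectors with $n$ nonzero entries. Take a union bound over the pairs $(\mathbf h,b)$ that violate (10) with $m\sqrt\zeta$ as its last term. The probability that any of them has $\|\mathbf{Bh}\|\le3sb$ is at most
$$O_K(\zeta)\,\big(C'_Ke^{-\sqrt\zeta}\big)^m=o(1).$$

For a general pair with $\|\mathbf{Bh}\|\le2sb$, round $b$ up to a grid value and round the nonzero entries of $\mathbf h$ to the net. This changes $\|\mathbf{Bh}\|$ by at most $s\eta\le sb$, and each $\log_+(a_u/b)$ by $O(1)$. The claim follows.

**Step 2: Two applications of (10).** Suppose $\tau>T$. Then some admissible $\mathbf h$ has $a_1=1$ and $\|\mathbf{Bh}\|\le\eta$. Put $b=\max\{a_4,\eta\}$, and let $\mathbf h'$ retain only the first three blocks of $\mathbf h$. Then $\|\mathbf{Bh}'\|\le\eta+sb\le2sb$ and $n(\mathbf h')\le3\ell$. So (10) gives
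$$\kappa m\log(1/b)\le3\ell(\log N+2\zeta)+2\Delta+o(m\zeta).$$
Next apply (10) to $\mathbf h$ at level $\eta$. Each of the four summands is at least $\log(b/\eta)$, so
$$4\kappa m\big(\zeta-\log(1/b)\big)\le s(\log N+2\zeta)+2\Delta+o(m\zeta).$$
Add four times the first inequality to the second, and substitute $\Delta$ from (9):
$$(4\kappa-o(1))\,m\zeta\le(s+22\ell)\log N+(2s+24\ell+30\ell^3)\zeta.$$
Since $s/(4\kappa)=K+1$, $4\kappa\ge1$ and $\zeta=(1-o(1))\log T$, this yields
$$m\le(K+45K_L+o(1))\,\nu+O(K+K_L^3).$$
For large $N$ and a sufficiently large universal $C$, this contradicts the assumption on $N_p$. ∎
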